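\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\w{\mathbf w}\def\x{\mathbf x}\def\bb{\mathbf b}\def\vv{\mathbf v}
\def\ZZ{\mathbb Z}\def\CC{\mathbb C}\def\TT{\mathbb T}\def\RR{\mathbb R}
\def\EE{\mathbb E}\def\GG{\mathbb G}
\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cK{\mathcal K}\def\cL{\mathcal L}
\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cX{\mathcal X}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Sharp Sample Threshold for Recovering Every Component\\ of a Weak Multidimensional Exponential Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a signal
$$
f(\x)=\sum_k a_k\exp(-i\langle\x,\w_k\rangle),\qquad \x\in\RR^q,
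$$
with at most $K$ components, arbitrary $r$-separated frequencies $\w_k\in[-\pi,\pi]^q$, and $m\le|a_k|\le Rm$. It can be sampled anywhere in $\RR^q$, in standard complex Gaussian noise. How many samples are needed to find the number of components and every frequency to within $r$, with at most $\delta$ errors on average? Put $\rho=Km^2$ and $D=q\log(1/r)$. For randomized sample points chosen in advance, we show that the answer is
$$
(1+o(1))\,\frac{K}{\log(1+\rho)}\Bigl(\sqrt{D+\log(1/\delta)}+\sqrt{\log(K/\delta)}\Bigr)^2 .
$$
We assume that $R$ and $\rho$ are bounded, that $K\le r^{-q}$, and that $m$, $\delta$, $\log(2q)/\log(1/r)$ and $\rho\log(K/\delta)/D$ tend to zero. The guarantee holds for each signal, with no grid and no randomness in the frequencies. Any fixed factor above the threshold is attained in time polynomial in the number of samples and $1/\delta$. When $\rho\to0$, the same threshold holds for adaptively chosen sample points.
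\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll@{\qquad}ll}
$q$ & dimension & $\rho$ & $Km^2$\\
$K$ & bound on the number of components & $D$ & $q\log(1/r)$\\
$r$ & separation and accuracy & $X$ & $\lceil KD/\delta\rceil$\\
$m,\ R$ & least amplitude, dynamic range & $N_*$ & threshold, Eqn.~\eqref{eq:Nstar}\\
$\delta$ & permitted mean number of errors & $\Phi_n$ & localized kernel, Eqn.~\eqref{eq:kernel}
\end{tabular}

\section{Introduction}
In radar imaging, tomography and array processing, one has to find the frequencies of a signal
\begin{equation}\label{eq:signal}
f(\x)=\sum_{k=1}^{K'}a_k\exp(-i\langle\x,\w_k\rangle),\qquad \x\in\RR^q,
\end{equation}
and their number $K'$, from noisy samples. Mhaskar, Kitimoon and Raj \cite{MKR} single out the relation between the number of samples and the accuracy as the central question. Following Cuyt and Lee \cite{CL}, they sample along a few lines, and they apply a localized kernel on each line. This takes $O(qn)$ samples, and their experiments show that it tolerates a low signal-to-noise ratio (SNR). Their univariate theorem finds every component to within $O(1/n)$, provided that the frequencies are separated along the line. It leaves open how many samples the multivariate problem really requires.

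Sparse Fourier algorithms need only logarithmically many samples in terms of the accuracy. We mention \cite{HIKP,ChL} for frequencies on a grid, and \cite{PS,JLS} for arbitrary frequencies in fixed dimension. Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ} treat all dimensions, with a number of samples nearly linear in $Kq$. These results allow more general noise than we do, but they give the number of samples only up to constant or logarithmic factors.

Sharp constants are known in related models. For $K$-sparse binary vectors of length $M$ and real Gaussian measurements, Reeves, Xu and Zadik \cite{RXZ} show, at high SNR and sufficient sparsity, that $2K\log(M/K)/\log(1+\mathrm{SNR})$ measurements are the threshold for finding most of the support; see also \cite{SC}. Their decoder is an exhaustive search. Sparse superposition codes reach the corresponding rate efficiently, but the amplitudes are part of the design \cite{JB}. For finding the whole support in Gaussian sequence and regression models, the critical amplitude has the form $\sqrt{\log M}+\sqrt{\log K}$ \cite{GJWY,BNST}. Adaptive sensing lowers that amplitude when the measurement energy can be focused \cite{HCN}.

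In this paper, we determine the leading constant for the problem of \cite{MKR}: Fourier samples, any dimension, arbitrary separated frequencies, and recovery of every component. We assume Gaussian noise, bounded dynamic range and total SNR, individually weak components, and an accuracy finer than a large power of $1/(2q)$. In the notation of the abstract, the result covers two regimes.
\begin{itemize}
\item If $\rho$ is small, the threshold is $m^{-2}\bigl(\sqrt{D+\log(1/\delta)}+\sqrt{\log(K/\delta)}\bigr)^2$, whether or not the sample points are chosen adaptively.
\item If $\log(K/\delta)$ is small compared with $D$, the nonadaptive threshold is $KD/\log(1+\rho)$. Thus, each sample can be made to yield the full capacity of the Gaussian channel, without the loss of a single component.
\end{itemize}
In both regimes, a factor $1+\varepsilon$ above the threshold is attained in polynomial time, with a degree that depends on $\varepsilon$.

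The lower bounds and the first regime use standard tools. The main difficulty is the second regime. There the components must be decoded jointly, and their phases at a random point need not be independent. For example, the $\w_k$ may form an arithmetic progression. Such relations persist under every choice of sample points. We show that, after a random projection, almost every component is either independent of its neighbors or nearly determined by a small set of them. A sharp small ball estimate then reduces the possibilities to a short list, and localized kernels with prescribed zeros select from it. A second pass over the same samples finds the components that were missed.

Section~\ref{sec:model} states the model, and Section~\ref{sec:background} collects some background. Section~\ref{sec:main} states the main theorem and proves the lower bounds and the low SNR case. The remaining case is proved in Section~\ref{sec:alg}.

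\section{System model}\label{sec:model}
Let $\mathcal F$ be the class of signals \eqref{eq:signal} with
$$
0\le K'\le K,\qquad \w_k\in[-\pi,\pi]^q,\qquad |\w_k-\w_l|_\infty\ge r\quad(k\ne l),\qquad m\le|a_k|\le Rm .
$$
The parameters $q,K,r,m,R$ are known, and $K'$ is not. A \emph{scheme with $N$ samples} observes
$$
y_t=f(\x_t)+\epsilon_t,\qquad t=1,\dots,N,
$$
where the $\epsilon_t$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\CC$. The number $N$ is fixed. The points $\x_t\in\RR^q$ may be random and need not be distinct, and the aperture is not restricted. The scheme is \emph{nonadaptive} if all points are chosen before any sample is seen. It is \emph{adaptive} if $\x_t$ may depend on $y_1,\dots,y_{t-1}$. When $K'=K$ and $R=1$, the number $\rho=Km^2$ is the usual SNR.

The scheme returns a finite list of points. Match as many of them as possible, one to one, with frequencies at distance at most $r$ in $|\cdot|_\infty$. Each unmatched point and each unmatched frequency counts as one \emph{error}. The scheme is \emph{$\delta$-reliable} if the expected number of errors is at most $\delta$ for every $f\in\mathcal F$. This is the Hamming criterion of \cite{BNST}. In particular, a $\delta$-reliable scheme finds $K'$ and all the frequencies with probability at least $1-\delta$.

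\section{Theoretical background}\label{sec:background}
Let $\TT=\RR/2\pi\ZZ$, and let $|x|$ denote the distance from $x\in\TT$ to $0$. Fix an even $C^\infty$ function $H:\RR\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The kernel used in \cite{MKR} is
\begin{equation}\label{eq:kernel}
\Phi_n(x)=\hbar_n\sum_{|\ell|<n}H(\ell/n)e^{i\ell x},\qquad \hbar_n^{-1}=\sum_{|\ell|<n}H(\ell/n).
\end{equation}
It satisfies $\Phi_n(0)=1$. For every $S\ge2$ there is a constant $c_S$, depending only on $S$ and $H$, such that \cite[Section~3]{MKR}
\begin{equation}\label{eq:loc}
|\Phi_n(x)|\le c_S/\max(1,(n|x|)^S).
\end{equation}

Let $J=\lceil\log_2(1/r)\rceil+1$. A \emph{position} is a pair $(s,j)$ with $1\le s\le q$ and $0\le j<J$. Its vector is $\vv_{s,j}=2^{j-1}\mathbf e_s$, and the \emph{digit} of $\w$ at this position is $\langle\vv_{s,j},\w\rangle\in\TT$. An estimate of a digit is \emph{correct} if its error is at most $\pi/8$. Correct estimates of all digits give $\w\in[-\pi,\pi]^q$ to within $r$, by Kitaev's procedure \cite{Kit}. Start with the estimate at $j=J-1$, and repeatedly take that half of the current value which is nearer to the estimate at the preceding position. The error is halved at each step.

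\medskip\noindent\textbf{Constant convention.}
\emph{The constants in $\lesssim$ and $O(\cdot)$, and generic constants $c>0$, depend only on $H$ and on the numbers $\varepsilon,R$ of Theorem~\ref{thm:main}. They do not depend on the auxiliary parameters introduced in the proofs. The constant $C$ of that theorem is chosen last. The trace and Frobenius norms are written $\|\cdot\|_1$ and $\|\cdot\|_F$.}

\subsection{Probabilistic background}
We use the inequalities of Hoeffding and Bernstein freely \cite{BLM}. The next lemma shows that small vectors with independent phases obey the same small ball estimate as Gaussian vectors, with the correct exponent.

\begin{lemma}\label{lem:ball}
Let $0<\eta\le1/4$. Let finitely many $\psi_k\in\CC^W$ and $\omega_k\in\CC$ satisfy $2\|\psi_k\|^2\le\eta$ and $|\omega_k|=1$. Let the $\theta_k$ be uniform on $\TT$ and $Z$ be standard complex Gaussian in $\CC^W$, all independent. Put
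$$
U=\sum e^{i\theta_k}\psi_k,\quad U'=\sum e^{i\theta_k}\omega_k\psi_k,\quad G=I+\sum\psi_k\psi_k^*,\quad V=\sum\omega_k\psi_k\psi_k^* .
$$
Then, for every $z\in\CC^W$,
\begin{equation}\label{eq:ball}
\EE\exp\bigl(-\|Z+U-U'+z\|^2+(1-\eta)(Z+U)^*G^{-1}(Z+U)\bigr)\le\frac{e^{2\|V\|_1}}{(1-\eta)^W(\det G)^{1-2\eta}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $0\prec A\preceq I$, $\|\Psi\|^2\le\eta$, and $s=\Psi^*A\Psi$. Comparing power series gives $\EE e^{2t\cos\theta}\le e^{t^2}$. Hence
$$
\EE\exp\bigl(-(y-e^{i\theta}\Psi)^*A(y-e^{i\theta}\Psi)\bigr)\le e^{-s}\exp(-y^*A'y),\qquad A'=A-A\Psi\Psi^*A .
$$
Here $(A')^{-1}=A^{-1}+\Psi\Psi^*/(1-s)$ and $e^{-s}\le(1-s)^{1-\eta}=(\det A'/\det A)^{1-\eta}$. Apply this successively to $\Psi_k=(\psi_k,\omega_k\psi_k)\in\CC^{2W}$, starting with $A=I$. For every $\tilde y\in\CC^{2W}$ we obtain
\begin{equation}\label{eq:circle}
\EE\exp(-\|\tilde y-(U,U')\|^2)\le(\det\Sigma)^{\eta-1}\exp\bigl(-(1-\eta)\tilde y^*\Sigma^{-1}\tilde y\bigr),\qquad
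\Sigma=\begin{pmatrix}G&V^*\\V&G\end{pmatrix}.
\end{equation}
With $y=Z+U$, the left side of \eqref{eq:ball} equals
$$
\pi^{-W}\int\EE\exp(-\|(y,y+z)-(U,U')\|^2)\,e^{(1-\eta)y^*G^{-1}y}\,dy .
$$
Let $\Gamma=G-VG^{-1}V^*$, so that $0\prec\Gamma\preceq G$ and $\det\Sigma=\det G\det\Gamma$. For $\tilde y=(y,y+z)$ we have
$\tilde y^*\Sigma^{-1}\tilde y=y^*G^{-1}y+y_1^*\Gamma^{-1}y_1$, where $y_1=(G-V)G^{-1}y+z$. The Hermitian part of $G-V$ is at least $I$, so $G-V$ is invertible. By \eqref{eq:circle} and a change of variables, the integral is at most
$$
(1-\eta)^{-W}(\det\Gamma)^{\eta}(\det G)^{1+\eta}\,|\det(G-V)|^{-2}.
$$
Finally, put $V_0=(V+V^*)/2$. Then $|\det(G-V)|\ge\det(G-V_0)\ge e^{-\|V\|_1}\det G$. The first inequality holds because $|\det(I+iA)|\ge1$ for Hermitian $A$. The second follows by differentiating $\log\det(G-tV_0)$, since $G-tV_0\succeq I$ for $0\le t\le1$.
\end{proof}

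\section{Main result}\label{sec:main}
\subsection{Main theorem}
With $\rho=Km^2$ and $D=q\log(1/r)$, let
\begin{equation}\label{eq:Nstar}
N_*=\frac{K}{\log(1+\rho)}\Bigl(\sqrt{D+\log(1/\delta)}+\sqrt{\log(K/\delta)}\Bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
For every $0<\varepsilon<1$ and $R\ge1$ there is a constant $C$ with the following property. Let $q,K\ge1$ be integers and $r,m,\delta>0$, with
\begin{equation}\label{eq:hyp}
r\le(2q)^{-C},\qquad K\le r^{-q},\qquad \max(\delta,m^2)\le1/C,\qquad \rho\le R,\qquad \rho\log(K/\delta)\le D/C .
\end{equation}
Then the following hold in the model of Section~\ref{sec:model}.
\begin{itemize}
\item[(a)] \textbf{(Recovery)} There is a $\delta$-reliable nonadaptive scheme with at most $(1+\varepsilon)N_*$ samples. It uses at most $(N_*/\delta)^C$ operations in exact arithmetic.
\item[(b)] \textbf{(Optimality)} Every $\delta$-reliable nonadaptive scheme uses at least $(1-\varepsilon)N_*$ samples.
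\item[(c)] \textbf{(Adaptive sampling)} Every $\delta$-reliable adaptive scheme uses at least $(1-\varepsilon)\rho^{-1}\log(1+\rho)\,N_*$ samples.
\end{itemize}
\end{theorem}

\begin{rem}
The last condition in \eqref{eq:hyp} forces $\rho$ or $\log(K/\delta)/D$ to be small. Formula \eqref{eq:Nstar} joins these two regimes, and we make no claim for it elsewhere. The factor $\rho^{-1}\log(1+\rho)$ in (c) tends to $1$ as $\rho\to0$, and it exceeds $0.95$ at $\rho=0.1$, that is, at $-10$ dB. The constant $C$ given by the proof is extremely large. Thus, (a) identifies what is possible, and is not a practical algorithm.
\end{rem}

Put $X=\lceil KD/\delta\rceil$. We may assume that $D$ and $X$ exceed any constant chosen before $C$. In Section~\ref{sec:low} we fix a small number $\rho_0=\rho_0(\varepsilon,R)\le\varepsilon$. If $\rho>\rho_0$, then \eqref{eq:hyp} shows that $K$ is as large, and $(\log X)/D$ as small, as we please.

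\subsection{Proof of the lower bounds}
Take a grid of spacing $3r$ in $[-\pi,\pi]^q$ with $M_0\ge2r^{-q}$ points. We use signals with frequencies on this grid and all amplitudes equal to $m$. Call a grid point \emph{reported} if it is within $r$ of an output point. The number of errors is at least the number of unreported frequencies plus the number of other reported grid points.

\emph{Proof of (c).} Choose $K-1$ distinct grid points and one further grid point $\w$, uniformly at random. With these points known, test whether the signal consists of the first $K-1$ only or of all $K$. Decide for the latter if $\w$ is reported. By averaging, the two error probabilities are at most $p_1=\delta/K$ and $p_0=\delta/(M_0-K+1)\le\delta r^q$.

The log-likelihood ratio is
$$
\pm Nm^2+2m\sum_t\operatorname{Re}\bigl(\epsilon_te^{i\langle\x_t,\w\rangle}\bigr),
$$
with the sign determined by the true hypothesis. Given the past, each summand has the law of $\operatorname{Re}\epsilon_t$. So the ratio is exactly normal with variance $2Nm^2$, for every adaptive rule. The Neyman--Pearson lemma gives $m\sqrt{2N}\ge z(p_0)+z(p_1)$, where $z(p)$ is the upper $p$-quantile of the standard normal law. The normal tail at $t\ge0$ is at least $e^{-(t+2)^2/2}$, so $z(p)\ge\sqrt{2\log(1/p)}-2$ for $p\le1/2$. Therefore
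\begin{equation}\label{eq:adaptive}
m\sqrt N\ge\sqrt{D+\log(1/\delta)}+\sqrt{\log(K/\delta)}-3 .
\end{equation}
Since $D$ is large, this proves (c).

\emph{Proof of (b).} If $\rho\le\rho_0$, use \eqref{eq:adaptive} and $\log(1+\rho)\ge\rho(1-\varepsilon/2)$. Otherwise, take $K$ disjoint subsets of the grid of equal size at least $r^{-q}/K$, and choose one frequency uniformly and independently from each. For fixed $\x$, the variance of $f(\x)$ is at most $\rho$. The Gaussian law maximizes entropy for a given variance, so the samples carry at most $N\log(1+\rho)$ nats of information about the frequencies. Fano's inequality gives
$$
N\log(1+\rho)\ge(1-\delta)K(D-\log K)-\log2 .
$$
Since $\log(K/\delta)\le D/(C\rho_0)$, this proves (b). \qed

\subsection{Proof of (a) at low SNR}\label{sec:low}
As in \cite{MKR}, we threshold a kernel transform. However, we sample from the filter instead of weighting by it. All samples then have equal weight, and no SNR is lost.

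\begin{lemma}\label{lem:period}
Let $g(\ell)=\sum_{k\le K'}a_ke^{-i\langle\ell,\theta_k\rangle}$, $\ell\in\ZZ^d$, where $\theta_k\in\TT^d$, $K'\le K$ and $m\le|a_k|\le Rm$. For positive integers $n_1,\dots,n_d$, put $\|x\|^2=\sum_s n_s^2|x_s|^2$. Let $0<\xi\le1/10$, $0<p<1$, $h=2\sqrt{\log(KR/\xi)}$, and suppose that $\|\theta_k-\theta_l\|\ge5h$ for $k\ne l$. Let $\cX\subset\TT^d$ be the product grid with $\lceil\pi n_s\sqrt{d/\xi}\rceil$ points in coordinate $s$. Suppose that
\begin{equation}\label{eq:period}
N\ge\frac{\bigl(\sqrt{\log(|\cX|/p)}+\sqrt{\log(K/p)}\bigr)^2}{(1-5\xi)^2m^2},\qquad
N\ge c_0\frac{R^2K}{\xi^2}\log\frac{8K|\cX|}{p},
\end{equation}
where $c_0$ is a suitable absolute constant. Then $N$ nonadaptive noisy samples of $g$ yield at most $K$ points, with at most $5p$ errors on average for matching at distance $\|\cdot\|\le h$. The time is polynomial in $N$ and $|\cX|$.
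\end{lemma}
\begin{proof}
Draw $\ell_1,\dots,\ell_N$ independently, with independent coordinates distributed as $\mathrm{Bin}(2n_s^2,1/2)-n_s^2$. Their characteristic function $\chi(x)=\prod_s\cos^{2n_s^2}(x_s/2)$ satisfies $1-\|x\|^2/4\le\chi(x)\le e^{-\|x\|^2/4}$. Put $\sigma(x)=N^{-1}\sum_ty_te^{i\langle\ell_t,x\rangle}$. Its mean is $\sum_ka_k\chi(x-\theta_k)$.

Call $x\in\cX$ \emph{far} if it is farther than $h$ from all $\theta_k$. At far points the mean has modulus at most $\xi m$. At the grid point $x_k$ nearest to $\theta_k$, we have $\|x_k-\theta_k\|^2\le\xi$, so the modulus is at least $(1-2\xi)m$.

We have $|g|\le KRm$ and $\EE|g(\ell_t)|^2\le2KR^2m^2$. By Bernstein's inequality and \eqref{eq:period}, the noiseless part of $\sigma$ is within $\xi m$ of its mean on all of $\cX$, except with probability $p/(2K)$. That event contributes at most $p$ errors on average. The noise in $\sigma(x)$ exceeds $t$ in modulus with probability $e^{-Nt^2}$. Threshold $|\sigma|$ at $2\xi m+\sqrt{\log(|\cX|/p)/N}$. Outside the exceptional event, the number $n_{\rm f}$ of far points above the threshold and the number $n_{\rm m}$ of points $x_k$ below it each contribute mean at most $p$.

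Among the points above the threshold, select a maximal family with mutual distances greater than $2h$, and keep at most $K$ of them. If $x_k$ is above the threshold, a selected point lies within $2h$ of it. That point is either within $h$ of $\theta_k$ or far, and it serves only one $k$. At most $n_{\rm f}$ selected points are discarded. Hence there are at most $n_{\rm m}+3n_{\rm f}$ errors.
\end{proof}

Take $\xi=\varepsilon/100$. Fix $\rho_0\le\varepsilon$ so small that the first condition in \eqref{eq:period} implies the second whenever $\rho\le\rho_0$. We need two more devices, which are also used in Section~\ref{sec:alg}.

\medskip\noindent\textbf{Registration.}
Let $\Delta$ be normal with covariance $r^{-2}I$ in $\RR^q$, and call $\lambda_k=\langle\Delta,\w_k\rangle\in\TT$ the \emph{label} of component $k$. For an integer $t\ge1$ and $k\ne l$, the variable $t\langle\Delta,\w_k-\w_l\rangle$ is normal with variance at least $1$, so its density on $\TT$ is at most $1$. Therefore, except with probability $X^{-2}$,
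\begin{equation}\label{eq:labels}
|t(\lambda_k-\lambda_l)|\ge X^{-8},\qquad k\ne l,\quad 1\le t\le X^4 .
\end{equation}

\noindent\textbf{Groups.}
Let $C_0$ be a large constant, and suppose that $D>C_0\log X$. Order the positions lexicographically. Cut them into \emph{groups} of consecutive positions, each of some size $L$ with $C_0\log X\le L\le3C_0\log X$. A group consists of $d\le\min(q,2+L/J)$ \emph{runs}, one for each coordinate that it meets. If a run has first vector $\vv_s$ and length $L_s$, its digits are $2^j\langle\vv_s,\w\rangle$, $0\le j<L_s$. Moreover,
\begin{equation}\label{eq:overhead}
\frac{d\log D+\log X}{L}\le\frac3{C_0}+\frac{\log D}{J}.
\end{equation}
Since $r\le(2q)^{-C}$, this is as small as we please when $C_0$ and $C$ are large.

\medskip
Now let $\rho\le\rho_0$, and suppose first that $D>C_0\log X$. For each group, apply Lemma~\ref{lem:period} to $f(\ell_0\Delta+\sum_s\ell_s\vv_s)$, with $n_0=X^9$, $n_s=\lceil3h\rceil2^{L_s}$ and $p=X^{-3}$. The required separation follows from \eqref{eq:labels}. Since $h\lesssim\sqrt D$, we have $\log|\cX|\le L\log2+O(d\log D+\log X)$. By \eqref{eq:overhead}, $(1+\varepsilon/2)m^{-2}L\log2$ samples suffice for the group. The total is at most $(1+\varepsilon)D/m^2\le(1+\varepsilon)N_*$.

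Except with probability $O(X^{-2})$, every group returns correct digits for every component, together with its label to within $hX^{-9}<X^{-8}/4$. The labels show which results belong together, and the digits give the frequencies. A failure costs at most $2K$ errors, and $O(KX^{-2})\le\delta$.

If $D\le C_0\log X$, apply Lemma~\ref{lem:period} once to $f(\ell/2)$, with $d=q$, $n_s=\lceil10h/r\rceil$ and $p=\delta/5$. Then $\log|\cX|\le(1+\xi)D$, so $(1+\varepsilon)N_*$ samples suffice. In both cases, $|\cX|$ is bounded by a fixed power of $X$, and $X\lesssim N_*/\delta$. This proves (a) for $\rho\le\rho_0$. \qed

\section{The algorithm at moderate SNR}\label{sec:alg}
We now prove (a) for $\rho_0<\rho\le R$. All samples lie on lines parallel to $\Delta$, and all are chosen in advance.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Find $K'$ and all the labels from one line.
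\item Cut each group into short blocks. In each block, estimate the digits of nearby components jointly.
\item Correct these estimates with a few random checks. This settles most components in the group.
\item Subtract the settled components from the samples of Step 2. Estimate the digits of the others one component at a time, and correct them with new checks.
\item Assemble the frequencies from their digits.
\end{enumerate}

\subsection{Lines and queries}
Apply Lemma~\ref{lem:period} to $f(\ell\Delta)$ with $n_1=X^{20}$ and $p=X^{-3}$. With $O(K\log X)$ samples, this gives $K'$ and all labels to within $X^{-19}$, except with probability $O(X^{-2})$. For $K'<k\le K$, we add to all later data a known component with amplitude $m$ and frequency $10k\mathbf e_1$. We include these components in \eqref{eq:labels}. Thus, we may assume that there are exactly $K$ components. From now on, we condition on $\Delta$ and on a successful first step.

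A \emph{hash} with exponent $\iota\ge0$ consists of independent uniform variables $g\in\{1,\dots,X^{13}\}$ and $\vartheta\in\TT$. All exponents will be bounded by a constant. Random dilations of this kind are standard in sparse Fourier algorithms \cite{HIKP}. The \emph{line with offset} $\bb$ consists of the points $\bb+\ell2^\iota g\Delta$. Multiplying its samples by $e^{-i\ell\vartheta}$ gives
\begin{equation}\label{eq:line}
y_\bb(\ell)=\sum_kc_k(\bb)e^{-i\ell\mu_k}+\text{noise},\qquad c_k(\bb)=a_ke^{-i\langle\bb,\w_k\rangle},\qquad \mu_k=2^\iota g\lambda_k+\vartheta .
\end{equation}
We use $O(KD)$ samples, with $|\ell|/K$ bounded by a constant. Replacing the $\lambda_k$ in \eqref{eq:line} by their estimates therefore changes the law of all the data by at most $X^{-3}$ in total variation. It preserves \eqref{eq:labels} up to a factor $2$, and no other property of the labels is used. So we regard the $\mu_k$ as known exactly.

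Each $\mu_k$ is uniform and independent of the differences $\mu_l-\mu_k$. By \eqref{eq:labels}, the Fourier coefficients of the law of $g(\lambda_k-\lambda_l)$ are $O(X^{-5})$ at the frequencies $1,\dots,X^4$. The inequalities of Erd\H os--Tur\'an and Koksma \cite[Chapter~2]{KN} then show that $\EE F(\mu_k-\mu_l)$ differs from the mean of $F$ over $\TT$ by $O(2^\iota X^{-4})$ times the total variation of $F$. We apply this only to functions, or majorants, whose variation is bounded independently of $K$. The errors tend to zero even after summing over all pairs, and we suppress them. Thus, \emph{we compute with the $\mu_k$ as pairwise independent uniform variables}.

A \emph{query of order $A$ at $\bb$} uses a new hash with exponent $0$ and the samples $|\ell|<AK$. It computes
$$
\hbar_{AK}\sum_\ell H\bigl(\ell/(AK)\bigr)y_\bb(\ell)e^{i\ell\mu_k}=c_k(\bb)+\sum_{l\ne k}c_l(\bb)\Phi_{AK}(\mu_k-\mu_l)+\text{noise}.
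$$
Let $\hat c_k(\bb)$ be a nearest point to this value in the annulus $m\le|z|\le Rm$. The noise has variance $O(1/(AK))$. By \eqref{eq:loc}, for every $k$,
\begin{equation}\label{eq:query}
\EE|\hat c_k(\bb)-c_k(\bb)|\lesssim m/\sqrt A .
\end{equation}

\subsection{Relations among the frequencies}
Let $n=2^JD$. For $\nu\in\ZZ^K$, write $\nu\cdot\w=\sum\nu_k\w_k$. We call $\nu$ an \emph{$h$-relation} if $|\nu|_\infty\le h$ and $|\nu\cdot\w|_2\le h/n$. It \emph{involves} $k$ if $\nu_k\ne0$. In the next proof, the use of a small random set to catch one of many disjoint relations is borrowed from Katz and Trevisan \cite{KT}.

\begin{lemma}\label{lem:relations}
Let $0<\xi<1$, $\beta_0\ge1$, and let $h(\cdot)\ge1$ be an increasing function. There are powers of two $\xi^{-2}\le W_0<\dots<W_{j_0}$ and an integer $I_0$, depending only on these data, such that the following holds for large $K$.

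Let $P$ be the largest multiple of $W_{j_0}$ not exceeding $K/\beta_0$. Choose $j\in\{1,\dots,j_0\}$ and $\iota\in\{I_0+1,\dots,2I_0\}$ uniformly and independently, and take a hash with exponent $\iota$. Starting at $0$, cut $\TT$ into \emph{windows} of length $2\pi W_j/P$, and place $k$ in the window containing $\mu_k$. Then there is a random set $\cP$ with $\EE|\cP|\lesssim\xi K$ such that each $k\notin\cP$ is
\begin{itemize}
\item \emph{free}: no $h(W_j)$-relation supported in its window involves $k$; or
\item \emph{tied}: some $h(W_{j-1})$-relation supported in its window involves $k$ and otherwise only members of $\cP$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j_0=\lceil1/\xi\rceil$. Given $W_{j-1}$, put $s_0=4\beta_0W_{j-1}/\xi$, and choose integers $M_1,M_2,d,W_j$ successively so that
$$
(1-\xi^{s_0})^{M_1}\le\xi,\qquad M_2\ge M_1/\xi,\qquad M_2^2\,2^{-d}\beta_0W_{j-1}\le\xi,\qquad W_j\ge2^{M_2d+2}W_{j-1}/\xi .
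$$
Let $I_0$ be a common multiple of the numbers $(M_2+1)d$ for all $j$. Mark each component independently with probability $\xi$.

Fix $k$. For $0\le t\le2I_0$, let
$$
\mathcal N_{t,j}=\{l\ne k:|2^tg(\lambda_l-\lambda_k)|\le2\pi W_j/P\}.
$$
Say that $k$ is \emph{$(t,j)$-dependent} if it is involved in an $h(W_j)$-relation supported in $\mathcal N_{t,j}\cup\{k\}$. Let $E_t$ be the event that $k$ is $(t,j-1)$-dependent and $|\mathcal N_{t,j-1}|\le s_0$. Write $\mathcal T=\{\iota-d,\iota-2d,\dots,\iota-M_2d\}$. We put $k$ in $\cP$ if any of the following happens. Each has probability $O(\xi)$, for the reason given.
\begin{enumerate}
\item The component $k$ is marked.
\item It is $(\iota,j)$-dependent but not $(\iota,j-1)$-dependent. Dependence is monotone in $j$, so this happens for at most one $j$.
\item $|\mathcal N_{\iota,j-1}|>s_0$. The expected size is at most $4\beta_0W_{j-1}$.
\item $E_\iota$ holds, but $E_t$ holds for fewer than $M_1$ values $t\in\mathcal T$. For fixed $g$, split the range of $\iota$ into progressions of length $M_2+1$ and difference $d$. In each, only the first $M_1$ indices at which the event holds can have this property.
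\item The sets $\mathcal N_{t,j-1}$, $t\in\mathcal T$, are not disjoint. If $l$ lies in the sets with indices $t<t'$, then $|2^tg(\lambda_l-\lambda_k)|\le2^{-d}\,2\pi W_{j-1}/P$, because $2^{M_2d}\,2\pi W_{j-1}/P<\pi$. Now sum over $l,t,t'$.
\item The point $\mu_k$ is within $2^{M_2d}\,2\pi W_{j-1}/P$ of an end of its window. Use the choice of $W_j$.
\item $E_\iota$ holds, cases 4 and 5 do not, and there is no $t\in\mathcal T$ for which $E_t$ holds and all of $\mathcal N_{t,j-1}$ is marked. Here there are $M_1$ disjoint sets, each completely marked with probability at least $\xi^{s_0}$.
\end{enumerate}
Suppose that $k\notin\cP$ is not free. Then it is $(\iota,j)$-dependent, so $E_\iota$ holds by cases 2 and 3. By cases 4, 5 and 7, there is $t\in\mathcal T$ such that $E_t$ holds and $\mathcal N_{t,j-1}\subseteq\cP$. By case 6, this set lies in the window of $k$. Hence $k$ is tied.
\end{proof}

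\subsection{Decoding one block}
Let $Q$ be a power of two. A \emph{block} consists of $\log_2Q$ consecutive positions in one run. If $\vv$ is its first vector and $u_k=\langle\vv,\w_k\rangle\in\TT$, its digits are $u_k,2u_k,\dots,(Q/2)u_k$. An estimate of $u_k$ gives estimates of all of them.

\begin{prop}\label{prop:block}
For every sufficiently small $\alpha>0$, there is a power of two $Q$ such that the following holds when $K$ and $D$ are large. For each block there are a random nonadaptive set of at most $(1+O(\alpha))K\log Q/\log(1+\rho)$ samples and two polynomial time estimators with these properties.
\begin{itemize}
\item[(i)] The first estimates all $u_k$. The expected fraction of incorrect digits, over all components, is $O(\alpha)$.
\item[(ii)] The second receives a set $\cR$ and values $\tilde u_l$ with $|\tilde u_l-u_l|\le Q^{-2}$ for $l\notin\cR$. It estimates $u_k$ for $k\in\cR$. For every fixed set $\cB$ with $|\cB|\le\alpha^{1/3}K$ and every $k\in\cB$, there is an event of probability $1-O(\alpha^{1/6})$ on which at most a fraction $\alpha$ of the digits of component $k$ are incorrect, simultaneously for all such inputs with $k\in\cR\subseteq\cB$.
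\end{itemize}
\end{prop}

\begin{proof}
After $\alpha$, we choose the following constants in order: a large $Y$ (Step 1); a small $\zeta\le\alpha^2$; the constants of Lemma~\ref{lem:relations} with $\xi=\zeta^2$, $\beta_0=\zeta^{-4}$ and the function $h(\cdot)$ of Step 3; a small $\kappa$; a large $N_0$; a large $A$; and a large $Q$. Terms $o(1)$ refer to $Q\to\infty$. Take $P$, $j$ and the \emph{main hash} as in Lemma~\ref{lem:relations}. Put $W=W_j$ and $\beta=K/P\in[\beta_0,2\beta_0]$.

Let $\GG$ be the subgroup of $\TT$ of order $\lceil Q^{1+\zeta}\rceil$, and let $u_k^0\in\GG$ be nearest to $u_k$. Two points are \emph{close} if their distance is at most $Q^{\zeta-1}$. An arc of radius $2Q^{\zeta-1}$ contains at most $Q^{2\zeta}$ points of $\GG$. Let $T=\lceil\beta\log Q/\log(1+\rho)\rceil$. Fix $\tau_1,\dots,\tau_T\in\{0,\dots,Q-1\}$ such that
\begin{equation}\label{eq:coherence}
\Bigl|\frac1T\sum_te^{i\tau_tx}\Bigr|\lesssim\beta^{-1/2}\quad\text{for all $x\in\GG$ not close to $0$}.
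\end{equation}
A uniform random choice has this property with positive probability, by Hoeffding's inequality, since each term has mean $O(Q^{-\zeta})$.

Let $\cD$ consist of $N_0$ independent normal vectors with covariance $n^2I$. Their characteristic function is $\chi(\w)=\exp(-n^2|\w|_2^2/2)$. Since $nr\ge D\ge\log K$, we have $\chi(\w_k-\w_l)\le1/K$ for $k\ne l$. Draw $\bb_1,\dots,\bb_T$ independently and uniformly from $\cD$. Put
$$
A_0=2+\alpha^{-1}\log Y,\qquad M=2^{\lceil A_0/\alpha\rceil},\qquad\gamma=\alpha/(64M^2),
$$
and take $Q$ of the form $M^{T'}$. The samples are:
\begin{itemize}
\item the \emph{main lines}: offsets $\bb_t+\tau_t\vv$ for $1\le t\le T$, with $0\le\ell<P$;
\item the \emph{test lines}: offsets $M^t\vv$ for $0\le t<T'$, with $|\ell|<A_0K$;
\item one query of order $A$ at each point of $\cD\cup\{0\}$.
\end{itemize}
The main and test lines use the main hash. They contain $TP$ and $O(\alpha K\log Q)$ samples, respectively. For large $Q$, the queries contain at most $\alpha K\log Q$ samples. This gives the stated count.

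\medskip\noindent\emph{Step 1. Kernels with prescribed zeros.}
Fix $k$. For $l\ne k$, write $d_l=|\mu_l-\mu_k|$ and $n_l=\lfloor\pi/d_l\rfloor$. If all $d_l\ge\alpha/K$ and $\sum_{d_l\le Y/K}n_l\le(A_0-1)K$, put
$$
p_k(x)=\Phi_K(x-\mu_k)\prod_{l:\,d_l\le Y/K}\frac{1-e^{in_l(x-\mu_l)}}{1-e^{in_l(\mu_k-\mu_l)}} .
$$
Otherwise put $p_k=0$. For $Y\ge1/\alpha$, the sum of the $n_l$ with $\alpha/K\le d_l\le Y/K$ has mean $O(K\log Y)$. So $p_k=0$ with probability $O(\alpha)$.

A nonzero $p_k$ has degree less than $A_0K$ and satisfies $p_k(\mu_k)=1$. Its product has at most $A_0Y$ factors, each bounded by $1/\cos(Y/(2K))$. Hence $|p_k(x)|\le2|\Phi_K(x-\mu_k)|$ for large $K$. It vanishes at the other $\mu_l$ within $Y/K$ of $\mu_k$. By \eqref{eq:loc},
$$
\EE\sum_{l\ne k}|p_k(\mu_l)|\lesssim c_SY^{1-S}.
$$
On the other hand, $\gamma Y^{2/\alpha^2}$ is bounded below in terms of $\alpha$. Take $S=\lceil2/\alpha^2\rceil+2$ and then $Y$ large. With probability $1-O(\alpha)$, we then have $p_k\ne0$ and $\sum_{l\ne k}|p_k(\mu_l)|\le\gamma/(32R)$. In this case we call $k$ \emph{clean}.

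\medskip\noindent\emph{Step 2. Regular windows.}
Choose a window uniformly at random, and let $\cK$ be its set of components. The window contains $W$ of the points $2\pi p/P$. Let $\varphi(\mu)\in\CC^W$ have the coordinates $P^{-1/2}\sum_{\ell=0}^{P-1}e^{i\ell(2\pi p/P-\mu)}$ at these points. Put
$$
\varphi_k=\varphi(\mu_k),\qquad\psi_k=a_k\varphi_k,\qquad B=m^2\sum_{k\in\cK}\varphi_k\varphi_k^*,\qquad B'=m^2\sum_{k\notin\cK}\varphi_k\varphi_k^* .
$$
We have $\|\varphi_k\|^2\le P$ and $\EE\varphi_k\varphi_k^*=I$. Given $j$, pairwise independence yields $\EE\|B+B'-\rho I\|_F^2\lesssim W/\beta$. It also shows that $|\cK|$ has mean $\beta W$ and variance $O(\beta W)$. The bound $|\varphi(\mu)_p|^2\le\min\bigl(P,\pi^2/(P|\mu-2\pi p/P|^2)\bigr)$ gives $\EE\tr B'\lesssim\log W$.

Call the window \emph{regular} if
\begin{itemize}
\item[(R1)] $\bigl||\cK|-\beta W\bigr|\le\zeta\beta W$, $\|B+B'-\rho I\|_F\le\zeta\sqrt W$, and $\tr B'\le\zeta W$;
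\item[(R2)] $|\cP\cap\cK|\le\zeta\beta W$;
\item[(R3)] $\bigl|N_0^{-1}\sum_{\bb\in\cD}e^{-i\langle\bb,\nu\cdot\w\rangle}-\chi(\nu\cdot\w)\bigr|\le\kappa$ for all $\nu\in\ZZ^\cK$ with $|\nu|_\infty\le h(W)$;
\item[(R4)] $|\hat c_k(\bb)-c_k(\bb)|\le\kappa m$ for all $k\in\cK$ and $\bb\in\cD\cup\{0\}$.
\end{itemize}
This has probability $1-O(\zeta)$. For (R1), use Markov's inequality and $\beta,W\ge\zeta^{-4}$. For (R2), use Lemma~\ref{lem:relations}. For (R3), use Chebyshev's inequality with $N_0$ large. For (R4), use \eqref{eq:query} with $A$ large.

By (R1), $\|B\|_F^2\lesssim W$ and $\|B-\rho I\|_1\le2\zeta W$. For $\cS\subseteq\cK$, put $G_\cS=I+\sum_{k\in\cS}\psi_k\psi_k^*$. We claim that
\begin{equation}\label{eq:logdet}
\log\det G_\cS\ge|\cS|\log(1+\rho)/\beta-O(\zeta W).
\end{equation}
Indeed, $B_\cS=m^2\sum_{k\in\cS}\varphi_k\varphi_k^*$ satisfies $G_\cS\succeq I+B_\cS$ and
$$
\tr B_\cS\ge\tr B-(|\cK|-|\cS|)\rho/\beta\ge|\cS|\rho/\beta-O(\zeta W).
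$$
Since $B_\cS\preceq B$, its eigenvalues exceed $\rho$ by at most $2\zeta W$ in total. Now use $\log(1+x)\ge\rho^{-1}\log(1+\rho)\min(x,\rho)$.

The discrete Fourier transform of the $t$-th main line, restricted to the window, is
$$
\mathbf y_t=U_t(u)+E_t+Z_t,\qquad U_t(u)=\sum_{k\in\cK}e^{-i\langle\bb_t,\w_k\rangle-i\tau_tu_k}\psi_k .
$$
Here $Z_t$ is standard Gaussian, and $E_t$ comes from the components outside $\cK$. Before conditioning on $\cD$, the vector $\bb_t$ is normal. The bound $\chi(\w_k-\w_l)\le1/K$ therefore gives $\EE\|E_t\|^2\le2R^2\,\EE\tr B'$. So, with probability $1-O(\zeta)$,
\begin{equation}\label{eq:noise}
\sum_t\|E_t\|^2\le\zeta^2WT,\qquad\sum_t\|Z_t\|^2\le(1+\zeta)^2WT .
\end{equation}

\medskip\noindent\emph{Step 3. A short list.}
The decoder skips windows with $|\cK|>2\beta W$. Let $h'=h(W_{j-1})$. It \emph{declares} a vector $\nu\in\ZZ^\cK$ with $|\nu|_\infty\le h'$ if
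$$
\Bigl|\frac1{N_0}\sum_{\bb\in\cD}\prod_{k\in\cK}\bigl(\hat c_k(\bb)/|\hat c_k(\bb)|\bigr)^{\nu_k}\Bigr|\ge\tfrac12e^{-h'^2/2}.
$$
It calls $u'\in\GG^\cK$ \emph{admissible} if $\sum\nu_ku'_k$ is close to $0$ for every declared $\nu$. The list $\cL$ consists of the admissible $u'$ with
$$
\sum_t\Bigl\|\mathbf y_t-\sum_{k\in\cK}\hat c_k(\bb_t)e^{-i\tau_tu'_k}\varphi_k\Bigr\|^2\le(1+4\zeta)^2WT .
$$
This search has bounded size.

Condition on the hashes, $\cP$, $\cD$ and the queries, and suppose that the window is regular. For small $\kappa$, every $h'$-relation supported in $\cK$ is declared. Every declared $\nu$ has $\chi(\nu\cdot\w)\ge e^{-h'^2/2}/4$, so $|\nu\cdot\w|_2\le(h'+2)/n$. Since $|\vv|_2\le n/D\le n/Q$, the vector $u^0$ is admissible. Using $\hat c_k$ for $c_k$, or $u^0$ for $u$, changes each $U_t$ by at most $\zeta$. Hence, under \eqref{eq:noise}, we have $u^0\in\cL$, and every $u'\in\cL$ satisfies
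\begin{equation}\label{eq:fit}
\sum_t\|Z_t+U_t(u^0)-U_t(u')\|^2\le(1+7\zeta)^2WT .
\end{equation}
We will show that, with probability $1-o(1)$, at most $Q^{O(\zeta\beta W)}$ admissible vectors satisfy \eqref{eq:fit}.

For an admissible $u'$, put $x_k=u_k'-u_k^0$. Call $k$ \emph{crowded} if $x_k$ is close to $x_l$ for more than $\sqrt\beta$ indices $l\in\cK$. Let $\cS=\cS(u')$ be the set of free components that are not crowded. For a given $\cS$, the number of such $u'$ is at most
\begin{equation}\label{eq:count}
Q^{|\cS|+O(\zeta\beta W)}.
\end{equation}
To see this, take a maximal family of crowded components whose $x_k$ are more than $2Q^{\zeta-1}$ apart. It has at most $|\cK|/\sqrt\beta$ members. Specify $u'$ on this family, on $\cS$, and on $\cP\cap\cK$. Each remaining component is crowded or tied. A crowded one has at most $|\cK|Q^{2\zeta}$ possible values. A tied one has at most $h'Q^{2\zeta}$, by admissibility. The choices of the index sets contribute a factor independent of $Q$. With (R1) and (R2), this proves \eqref{eq:count}.

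Let $U_{t,\cS}$ be the part of $U_t(u^0)$ with $k\in\cS$. Put
$$
\Theta_{t,\cS}=(Z_t+U_{t,\cS})^*G_\cS^{-1}(Z_t+U_{t,\cS}).
$$
These variables are independent in $t$, and their variances are bounded independently of $Q$. By (R3), their means are within $\zeta W/2$ of $W$. So, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\sum_t\Theta_{t,\cS}\ge(1-\zeta)WT\quad\text{for all }\cS\subseteq\cK .
\end{equation}

Fix $u'$, and let $\cS=\cS(u')$ and $\eta=2R^2\rho/\beta\le\zeta$. Put
$$
F_t=\exp\bigl(-\|Z_t+U_t(u^0)-U_t(u')\|^2+(1-\eta)\Theta_{t,\cS}\bigr),\qquad V_t=\sum_{k\in\cS}e^{-i\tau_tx_k}\psi_k\psi_k^* .
$$
We claim that
\begin{equation}\label{eq:Ft}
\EE F_t\le2(1-\eta)^{-W}(\det G_\cS)^{2\eta-1}e^{2\|V_t\|_1}.
\end{equation}
After integration over $Z_t$, the variable $F_t$ is a function $F(\theta)$ of the phases $\theta_k=-\langle\bb_t,\w_k\rangle-\tau_tu_k^0$, $k\in\cK$. If the phases indexed by $\cS$ are replaced by independent uniform variables, Lemma~\ref{lem:ball} gives \eqref{eq:Ft} without the factor $2$. That bound is at least $2^{-|\cK|}$.

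It remains to bound the effect of this replacement. The function $F$ is jointly continuous in $\theta$ and in the parameters $\psi_k$, $e^{-i\tau_tx_k}$ and $\eta$. These range over a compact set, and $|\cK|\le4\beta_0W$. Hence $F$ is within $2^{-|\cK|-2}$ of a Fej\'er mean whose degree and sum of absolute coefficients are bounded in terms of $W$ and $\beta_0$. We take $h(W)$ larger than this degree. The replacement deletes exactly those terms $e^{i\langle\nu,\theta\rangle}$ for which $\nu$ involves a member of $\cS$. The members of $\cS$ are free, so such a $\nu$ is not an $h(W)$-relation. By (R3), the mean of that term has modulus at most $e^{-h(W)^2/2}+\kappa$. For large $h(W)$ and small $\kappa$, the replacement thus changes $\EE F$ by at most $2^{-|\cK|}$. This defines $h(\cdot)$ and proves \eqref{eq:Ft}.

Next, separate the pairs $k,l\in\cS$ according to whether $x_k$ and $x_l$ are close. No member of $\cS$ is crowded, so \eqref{eq:coherence} gives
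$$
\frac1T\sum_t\|V_t\|_F^2\lesssim\beta^{-1/2}\|B\|_F^2+|\cK|\sqrt\beta\,\beta^{-2}\lesssim\zeta^2W .
$$
Therefore $\sum_t\|V_t\|_1\lesssim\zeta WT$. The $F_t$ are independent, so \eqref{eq:logdet} and \eqref{eq:Ft} give
$$
\EE\prod_tF_t\le Q^{-|\cS|}e^{O(\zeta WT)}.
$$
If \eqref{eq:fit} and \eqref{eq:typical} both hold, then $\prod_tF_t\ge e^{-O(\zeta WT)}$. By Markov's inequality, this has probability at most $Q^{-|\cS|+O(\zeta\beta W)}$. Sum over $u'$ using \eqref{eq:count}, and apply Markov's inequality once more. We conclude that, with overall probability $1-O(\zeta)$, the window is regular and
\begin{equation}\label{eq:list}
u^0\in\cL,\qquad|\cL|\le Q^{O(\zeta\beta W)}.
\end{equation}

\medskip\noindent\emph{Step 4. The first estimator.}
Write $p_k(x)=\sum_\ell\hat p_k(\ell)e^{-i\ell x}$. The \emph{score} of $u'_k$ is
$$
\operatorname{Re}\ \frac1{T'\hat c_k(0)}\sum_{t<T'}e^{iM^tu_k'}\sum_\ell\hat p_k(\ell)\,y_{M^t\vv}(\ell).
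$$
We say that $u_k'$ \emph{passes} if its score is at least $1-\gamma/2$. The first estimator returns a member of $\cL$ with the most passing coordinates. It returns arbitrary values if the window was skipped or $\cL$ is empty.

Condition on a regular window with \eqref{eq:list}. The noise on the test lines is independent of $\cL$. For clean $k$, the noiseless score is within $\gamma/16$ of $\frac1{T'}\sum_t\cos(M^t(u_k'-u_k))$. Let $\mathcal E$ be a set of clean components. Their $\mu_k$ are $\alpha/K$-separated, so \eqref{eq:loc} shows that $\sum_{k\in\mathcal E}|p_k|$ has maximum $O(1/\alpha)$ and integral $O(|\mathcal E|/K)$. By Parseval's identity, for fixed $u'$ the noise in the sum of the scores over $\mathcal E$ is normal with variance $O(|\mathcal E|/(\alpha T'))$. In particular, all clean coordinates of $u^0$ pass, with probability $1-o(1)$.

Call $u_k'$ \emph{wrong} if $|M^t(u_k'-u_k)|>1/(4M)$ for more than $\alpha T'$ values of $t$. If $u'_k$ is not wrong, at most a fraction $\alpha$ of its digits are incorrect. If it is wrong, the mean of the cosines is at most $1-\gamma$. A clean wrong coordinate can therefore pass only if its noise exceeds $\gamma/4$. Hence the probability that some $u'\in\cL$ has at least $\alpha\beta W$ clean wrong passing coordinates is at most
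$$
|\cL|\,2^{|\cK|}\exp\bigl(-c\alpha^2\gamma^2\beta W\log Q/\log M\bigr).
$$
This is $o(1)$ by \eqref{eq:list}, because $\zeta$ is chosen after $\alpha$, $\gamma$ and $M$.

Suppose that these events occur, and let $n_{\rm u}$ members of $\cK$ be unclean. The returned vector has at most $n_{\rm u}$ failing coordinates. So it has at most $2n_{\rm u}+\alpha\beta W$ wrong ones. By the Cauchy--Schwarz inequality, the windows where some event fails contain an expected fraction $O(\sqrt\zeta)$ of the components. Together with Step 1, this proves (i).

\medskip\noindent\emph{Step 5. The second estimator.}
Let $t_0=\rho_0/\log(1+\rho_0)>1$. Then $m^2PT\ge t_0\log Q$, so the main lines contain more energy than a single component needs. Fix $\varepsilon_0>0$, depending only on $\rho_0$, with $(1-\varepsilon_0)^3t_0\ge1+\varepsilon_0$.

Let $P_1=\lceil(1-\varepsilon_0)P\rceil$. Let $(\omega_\ell)$ be the convolution of the uniform distributions on $\{0,\dots,P_1-1\}$ and $\{0,\dots,P-P_1\}$. Then $\sum\omega_\ell^2\le1/P_1$. The polynomial $\Psi(x)=\sum\omega_\ell e^{i\ell x}$ satisfies $\Psi(0)=1$, $|\Psi|\le1$, and $|\Psi(x)|\lesssim(P|x|)^{-2}$.

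From the $t$-th main line, subtract $\sum_{l\notin\cR}\hat c_l(\bb_t)e^{-i\tau_t\tilde u_l-i\ell\mu_l}$, and call the result $y_t'(\ell)$. The second estimator maximizes $|\Lambda(x)|$ over $x\in\GG$, where
$$
\Lambda(x)=\frac1T\sum_t\frac{e^{i\tau_tx}}{\hat c_k(\bb_t)}\sum_\ell\omega_\ell\,y_t'(\ell)e^{i\ell\mu_k}.
$$
The noise in $\Lambda(x)$ does not depend on the input. It is Gaussian with variance at most $1/(m^2P_1T)$. With probability $1-o(1)$, it is $o(1)$ at $u_k^0$ and at most $1-\varepsilon_0$ on all of $\GG$, since $|\GG|Q^{-1-\varepsilon_0}=o(1)$.

For $l\ne k$, put $\Psi_l=\Psi(\mu_k-\mu_l)$. Call $l$ \emph{near} if $|\mu_l-\mu_k|\le\beta^2/P$. By the inequalities of Markov and Chebyshev, the following hold with probability $1-O(\alpha^{1/6})$.
\begin{itemize}
\item $\sum_{l\in\cB\setminus\{k\}}|\Psi_l|\le\alpha^{1/6}\beta$, and the sum of $|\Psi_l|$ over the $l$ that are not near is at most $\beta^{-1/2}$.
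\item At most $\beta^4$ components are near. For distinct $l,l'$ that are near or equal to $k$, the mean of $e^{i\langle\bb,\w_l-\w_{l'}\rangle}$ over $\cD$ has modulus at most $\beta^{-2}$.
\item For every input, the noiseless part of $\Lambda(x)$ is within $\varepsilon_0/8$ of
\begin{equation}\label{eq:second}
\frac1T\sum_te^{i\tau_t(x-u_k)}+\frac1T\sum_t\sum_{l\in\cR\setminus\{k\}}\frac{c_l(\bb_t)}{c_k(\bb_t)}e^{i\tau_t(x-u_l)}\Psi_l .
\end{equation}
\end{itemize}
For the last statement, bound all errors by their absolute values. The queries are independent of the main hash, so by \eqref{eq:query} the resulting bound has mean $O\bigl(\beta(N_0A^{-1/2}+Q^{-1})\bigr)$.

Fix $x$ and the set of near members of $\cR$. Given $\cD$ and the main hash, their contributions to \eqref{eq:second} are independent in $t$. Each has mean $O(1/\beta)$, and modulus and second moment $O(\alpha^{1/6}\beta)$. By Bernstein's inequality, their average exceeds $\varepsilon_0/8$ with probability at most $4\exp(-cT/(\alpha^{1/6}\beta))\le Q^{-2}$, for small $\alpha$. A union bound over $\GG$ and at most $2^{\beta^4}$ sets costs $o(1)$.

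On these events, $|\Lambda(u_k^0)|\ge1-\varepsilon_0/3$. By \eqref{eq:coherence}, $|\Lambda(x)|\le1-2\varepsilon_0/3$ whenever $x$ is not close to $u_k^0$. So the maximizer is close to $u_k^0$, and at most $\zeta\log_2Q+O(1)$ of its digits are incorrect. This proves (ii).
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}
Choose a small $\alpha$, then $Q$ as in Proposition~\ref{prop:block}, then a large $C_0$. Form the groups of Section~\ref{sec:low}, and consider one of them. Cover each run by consecutive blocks, leaving between $\log_2Q$ and $2\log_2Q$ positions uncovered at its end. A run shorter than $2\log_2Q$ is left uncovered. By \eqref{eq:overhead}, at most $\alpha L$ positions are uncovered, and these receive arbitrary estimates. Sample the blocks independently.

\medskip\noindent\textbf{Correcting digits.}
Suppose that we have estimates of the $L$ digits of component $k$. A \emph{candidate} assigns to each run a multiple $\theta_s$ of $2\pi2^{-L_s}/\lceil D\rceil^2$, and has the digits $2^j\theta_s$. List the candidates whose digits are within $\pi/6$ of the estimates at all but $\alpha^{1/7}L$ positions.

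The last digit of a run has $2\lceil D\rceil^2$ possible values. Given a digit, the preceding one has two possible values, and at most one of them is within $\pi/6$ of its estimate. By \eqref{eq:overhead}, the length of the list is at most
$$
(2\lceil D\rceil^2)^d\sum_{t\le\alpha^{1/7}L}\binom Lt2^t\le\exp(\alpha^{1/8}L).
$$
The candidate nearest to the truth has total digit error at most $\pi/D$. It is listed if at most $\alpha^{1/7}L$ estimates are incorrect.

Now use $\lceil\alpha^{1/9}L\rceil$ independent \emph{checks}, shared by all components. In a check, $\bb$ is the sum of the vectors of a uniformly random subset of the positions in the group. Make new queries at $\bb$ and $0$ of a sufficiently large order $O(1)$. By \eqref{eq:query}, $-\arg(\hat c_k(\bb)/\hat c_k(0))$ is within $\pi/64$ of $\langle\bb,\w_k\rangle$ with probability at least $0.9$. A candidate \emph{agrees} with the check if the corresponding sum of its digits is within $\pi/32$ of this value. A listed candidate is \emph{accepted} if it agrees with at least three quarters of the checks.

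The nearest candidate agrees with probability at least $0.9$. Suppose that a candidate has an incorrect digit. Including or omitting that position changes the error of the sum by more than $\pi/8$. So this error exceeds $\pi/16$ with probability at least $1/2$, and the candidate agrees with probability at most $0.6$. Apply Hoeffding's inequality and a union bound. Except with probability $2\exp(\alpha^{1/8}L-c\alpha^{1/9}L)\le X^{-3}$, both of the following hold.
\begin{itemize}
\item Every accepted candidate has all its digits correct.
\item If at most $\alpha^{1/7}L$ estimates were incorrect, some candidate is accepted.
\end{itemize}

\noindent\textbf{First pass.}
Apply the first estimator in every block. Let $\cB$ be the set of components whose expected fraction of incorrect digits in these blocks exceeds $\sqrt\alpha$. This set does not depend on the samples in the blocks. By Proposition~\ref{prop:block}(i), $|\cB|\le\alpha^{1/3}K$.

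There are at least $C_0\log X/(2\log_2Q)$ independent blocks. For large $C_0$, Hoeffding's inequality shows that each $k\notin\cB$ has at most $\alpha^{1/7}L$ incorrect estimates, except with probability $X^{-3}$. Correct the digits, and let $\cR$ be the set of components with no accepted candidate. Except with probability $O(KX^{-3})$, we have $\cR\subseteq\cB$, and all other components have correct digits.

\medskip\noindent\textbf{Second pass.}
If all digits of a candidate are correct, their errors double exactly from each position of a run to the next. The last $\log_2Q$ positions of each run are uncovered. Hence, in every block, we know $u_l$ to within $Q^{-2}$ for all $l\notin\cR$. Apply the second estimator with this input.

For fixed $k\in\cB$, the events in Proposition~\ref{prop:block}(ii) are independent across blocks. They cover all possible inputs, so it does not matter that $\cR$ depends on the data. By Hoeffding's inequality and a union bound over $\cB$, except with probability $KX^{-3}$ every $k\in\cR$ has at most $\alpha^{1/7}L$ incorrect estimates. Correct these with a second, independent set of checks.

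There are at most $D$ groups. Thus, except with probability $O(X^{-2})$, all digits of all components are correct, and we obtain $K'$ and every frequency to within $r$. A failure costs at most $2K$ errors, so the scheme is $\delta$-reliable. The number of samples is at most
$$
(1+O(\alpha))\frac{KqJ\log2}{\log(1+\rho)}+O(\alpha^{1/9}KqJ)+O(K\log X)\le(1+\varepsilon)\frac{KD}{\log(1+\rho)}\le(1+\varepsilon)N_*,
$$
when $\alpha$ is small and $C$ is large. Each group has at most $X^{O(C_0)}$ candidates, and all other steps take time polynomial in $X$. This completes the proof. \qed

\section{Conclusions}
Under the conditions \eqref{eq:hyp}, we have found the number of noisy samples needed to recover every component of a multidimensional exponential sum, including its leading constant. Arithmetic structure among the frequencies does not raise this number, and neither does the requirement of polynomial time. As the SNR tends to zero, adaptive sampling does not lower it.

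We have not determined the threshold when $\rho$ and $(\log K)/D$ are both bounded away from zero, or when the dynamic range is unbounded. For adaptive samp
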